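# Operational time as a calendar clock: identification, root-n estimation and in-sample forecasting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study in-sample forecasting when all open claims age on a common clock whose speed varies with calendar time. Only claims settled by a fixed date are observed. The exposure, the speed and the delay density are unknown positive integrable functions. We show that they are identified, up to units, unless the delay distribution belongs to an explicit two-parameter family containing the exponential laws. In that family the data are compatible with every positive reserve. Outside it, suppose that the three functions are bounded away from zero and infinity, with known bounds, and that the delay density has a limit at zero. Then the clock and the delay distribution function can be estimated at the rate $n^{-1/2}$ in $L^2$, with no further smoothness and no bandwidth. A bound on the variation of the speed gives asymptotic normality. If the other two functions also have bounded variation, the reserve up to an in-sample horizon, youngest cohorts included, is estimated at the rate $(\log n/n)^{1/2}$. Its asymptotic variance is the best possible even when the clock and the delay distribution are known. For smooth components, we also determine exactly when the clock can be separated from an arbitrary multiplicative calendar effect.

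## 1. Introduction

An in-sample forecast fits a structured model to the events that have occurred, and predicts the remaining events from the fitted components alone. In claims reserving, a claim starts at a date $X$, lasts for a time $Y$, and is observed if $X+Y\le1$. The basic model is the continuous chain ladder, in which $(X,Y)$ has density $f_1(x)f_2(y)$; see Lee et al. (2015) and Mammen, Martínez Miranda and Nielsen (2015). It assumes that claims have always been handled at the same speed. Actuaries have long wished to drop this assumption by measuring delays in operational time [Reid (1978), Taylor (1981)].

Lee, Mammen, Nielsen and Park (2017) gave a nonparametric formulation with density $f_1(x)f_2(y\phi(x))$. They studied kernel estimators under two derivatives, away from the youngest cohorts. In their model, and in the hazard version of Bischofberger (2020), a claim keeps for life the speed of its starting date. Yet the causes they suggest for a change of speed, technology and staffing, act at a calendar date on all claims then open. A speed attached to the cohort is also hard to learn where it matters most. Yin et al. (2026) show that its cost in variance grows without bound as the cohort gets younger.

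In this paper the time change acts on the calendar axis. There is an unknown clock $\Lambda$ with speed $\lambda$, and a claim is settled when $\Lambda(X+Y)-\Lambda(X)$ reaches its workload. Replacing this difference by $Y\lambda(X)$ gives the model of Lee et al. (2017); the two models are not nested. The future of the clock affects when the open claims are settled, but not how many there are, so the reserve needs no extrapolation. A multiplicative calendar effect, in contrast, has an unidentified trend and must be continued into the future [Kuang, Nielsen and Nielsen (2008), Mammen et al. (2021)].

We ask whether the settled claims alone reveal such a clock, and what it costs not to know it. Theorem 1 gives a necessary and sufficient condition for identification. For identified models with components bounded above and below, Theorem 2 gives the rate $n^{-1/2}$ for the clock and the delay distribution function. Its only continuity requirement is a limit of the delay density at zero. Theorem 3 adds a Gaussian limit when the speed has bounded variation. When all three components have bounded variation, Theorem 4 shows that the unknown clock costs nothing, to first order, in a forecast that includes the youngest cohorts. Theorem 5 classifies the smooth models in which speed can be separated from a multiplicative calendar effect.

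Our rates concern integrated functions, which are what a forecast uses, and not the speed itself. The estimators minimize nonconvex criteria. We do not study their computation or their finite sample behavior.

The time change itself is not new. It underlies the cumulative exposure model of Nelson (1980) and the trend-renewal process of Lindqvist, Elvebakk and Heggland (2003), for which Gámiz and Lindqvist (2016) proposed smoothing methods. In those settings the units at risk are observed. The closest work on truncated data is Crevecoeur, Antonio and Verbelen (2019), where the time change and the delay law are parametric. We know of no earlier identification or limit theory when both are nonparametric and the exposure is unknown.

Several of our tools are borrowed. The criterion uses integrated conditional moments [Stute (1997), Domínguez and Lobato (2004)], and its limit theory follows the minimum distance approach of Millar (1984). The compactness of cross terms is familiar from additive models [Mammen, Linton and Nielsen (1999)]. The additional difficulty here is that one nonsmooth unknown function is evaluated at differences of another.

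## 2. The model

Claims start with intensity proportional to $f_1$. Each carries a workload $Z$, independent of its starting date $X$, with density proportional to $f_2$. It is settled at the date $T$ that solves $\Lambda(T)-\Lambda(X)=Z$, where $\Lambda(t)=\int_0^t\lambda$. We observe $n$ independent settled claims $(X_i,T_i)$ with density

$$
p(x,t)=f_1(x)\,f_2\big(\Lambda(t)-\Lambda(x)\big)\,\lambda(t),\qquad 0\le x\le t\le1. \tag{2.1}
$$

Put $F(z)=\int_0^zf_2$. One may change the unit of operational time and move a constant between $f_1$ and $f_2$. In this section we fix these choices by $\Lambda(1)=F(1)=1$. We assume only that $f_1,f_2,\lambda$ are integrable and positive a.e. on $(0,1)$. Per observed claim, the mass of open claims with workload at most one is

$$
R_{\rm all}=\int_0^1f_1(x)\{1-F(1-\Lambda(x))\}\,dx=\int_0^1f_1-1 .
$$

Suppose that $(\tilde f_1,\tilde f_2,\tilde\lambda)$ gives the same density, and let $\psi=\tilde\Lambda\circ\Lambda^{-1}$. Both $\psi$ and its inverse are absolutely continuous. Hence they preserve null sets, and $0<\psi'<\infty$ a.e. Integrating (2.1) in $t$ and putting $u=\Lambda(x)$, $v=\Lambda(t)$, we find a function $b$ with

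$$
\log F(v-u)-\log\tilde F\big(\psi(v)-\psi(u)\big)=b(u),\qquad 0\le u<v\le1. \tag{2.2}
$$

This holds first for almost every $u$, and then everywhere by continuity. Equations of this type were studied by Lundberg (1977). We give a direct argument, which will also serve for the linearized problem.

The chain rule applies to (2.2) at almost every $(u,v)$. With $\zeta=1/\psi'$, the operator $\zeta(u)\partial_u+\zeta(v)\partial_v$ annihilates the second term. Writing $\gamma=\zeta b'$ and $\kappa=F/f_2$, we get

$$
\zeta(u+z)-\zeta(u)=\gamma(u)\kappa(z)\quad\text{a.e.} \tag{2.3}
$$

Let $e_a(z)=(e^{az}-1)/a$, with $e_0(z)=z$. Call $F$ *exceptional* on $(0,z_0)$ if it is proportional there to $e_a(z)^\alpha$ for some $a\in\mathbb R$ and $\alpha>0$. For $a<0$ these are the generalized exponential laws of Gupta and Kundu (1999).

**Lemma 1.** *Let $\zeta,\gamma$ be measurable and finite, and satisfy (2.3) for almost all $u,z>0$ with $u+z<z_0$. Then $\zeta$ is a.e. constant on $(0,z_0)$, or $F$ is exceptional on $(0,z_0)$.*

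*Proof.* Given $\varepsilon>0$, choose $K$ such that the sets $\{|\zeta|+|\gamma|>K\}$ and $\{\kappa>K\}$ have measure less than $\varepsilon/3$. For almost every $v>\varepsilon$ we can apply (2.3) with some $u<\varepsilon$ and $z=v-u$ that avoid these sets. Thus $|\zeta|\le K+K^2$ a.e. on $(\varepsilon,z_0)$. By (2.3), $\gamma$ is locally bounded too.

Suppose that $\zeta$ is not constant. Then $\gamma$ cannot vanish a.e. on any interval $(0,\varepsilon)$. Take $w\in C_c^\infty(0,\varepsilon)$ with $\int w\gamma=1$. For almost every $z<z_0-\varepsilon$,

$$
\kappa(z)=\int\{w(u-z)-w(u)\}\zeta(u)\,du .
$$

So $\kappa$ has a smooth version on $[0,z_0)$ with $\kappa(0)=0$. By (2.3), $\zeta$ and $\gamma$ have smooth versions as well. Differentiation at $z=0$ gives $\zeta'=\kappa'(0)\gamma$ and $\zeta''=\kappa''(0)\gamma$. Hence $\kappa'(0)\ne0$, and $\zeta'(u)$ is a nonzero multiple of some $e^{au}$. It follows that $\kappa=e_a/\alpha$ with $\alpha>0$. Integrating $(\log F)'=\alpha/e_a$ gives $F\propto e_{-a}^\alpha$. ∎

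If $F$ is not exceptional, the lemma shows that $\psi$ is the identity. Then (2.2) gives $\tilde F=F$, and so $\tilde f_1=f_1$ a.e.

Conversely, let $F=\{e_a/e_a(1)\}^\alpha$. Put $B=e_a(\Lambda)/e_a(1)$ and $q=f_1e^{-\alpha a\Lambda}$. Since $e_a(v)-e_a(u)=e^{au}e_a(v-u)$,

$$
f_1(x)F\big(\Lambda(t)-\Lambda(x)\big)=q(x)\{B(t)-B(x)\}^\alpha .
$$

Keeping $q,B,\alpha$ fixed, we may replace $a$ by any real $\tilde a$. This defines another model with the same density, in which $\tilde f_1=q(1-B+e^{\tilde a}B)^\alpha$. As $\tilde a$ runs through $\mathbb R$, the integral of $\tilde f_1$ increases continuously from $\int q(1-B)^\alpha=1$ to infinity. We have proved the following dichotomy.

**Theorem 1.** *Among models (2.1) with integrable, a.e. positive components and $\Lambda(1)=F(1)=1$, the triple $(f_1,f_2,\lambda)$ is identified if and only if $F$ is not exceptional on $(0,1)$. If $F$ is exceptional, every value of $R_{\rm all}$ in $(0,\infty)$ is compatible with the observed density.*

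Thus with memoryless workloads, a large backlog under a slowing clock cannot be distinguished from a small backlog under an accelerating one.

## 3. Estimation of the clock

We describe the model by the present operational age and the present maturity of cohort $x$,

$$
\ell(x)=\Lambda(1)-\Lambda(x),\qquad m(x)=F(\ell(x)).
$$

These determine $\Lambda$ and $F=m\circ\ell^{-1}$. Their values at $x=0$ rest on few observations, so we now choose the units by $\int\ell=\int m=1/2$.

Fix $M>1$. Let $\Theta$ be the set of pairs $\theta=(\ell,m)$ of Lipschitz functions on $[0,1]$ that vanish at $1$, have integral $1/2$, and have slopes in $[-M,-1/M]$. The true pair is denoted by $\theta_0=(\ell_0,m_0)$.

For a candidate $\theta$ and $x\le t$, define $t^*=t^*(x,t)\in[x,1]$ by

$$
\ell(t)+\ell(t^*)=\ell(x).
$$

At date $t$, cohort $x$ had the operational age that cohort $t^*$ has today. For fixed $x$, the map $t\mapsto t^*$ is a decreasing involution of $[x,1]$. Under $\theta$, the conditional distribution function of $T$ given $X=x$ is

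$$
H_\theta(t\mid x)=m(t^*)/m(x),
$$

which does not involve $f_1$. Put $r_i(t)=1\{T_i\le t\}-H_\theta(t\mid X_i)$. For $(s,t)\in(0,1]^2$, define

$$
\Phi_n(\theta)(s,t)=\frac1{nt}\sum_{i=1}^n1\{X_i\le s\wedge t\}\,\Big(r_i(t),\ r_i\big(t^*(X_i,t)\big)\Big). \tag{3.1}
$$

The first coordinate adds the residuals at a fixed calendar date. The second adds them at a fixed operational age. Let $\Phi=E\Phi_n$, and write $\|\cdot\|$ for Lebesgue $L^2$ norms. Our estimator $\hat\theta=(\hat\ell,\hat m)$ minimizes $\|\Phi_n(\theta)\|$ over $\Theta$, and $\hat F=\hat m\circ\hat\ell^{-1}$. Here and below, minimization to within $1/n$ suffices.

Evaluating the residuals in both ways is what makes a parametric rate possible. An error in the clock at date $t$ moves all terms of the first sum in the same direction. An error in $F$ at age $\ell(t)$ does the same to the second sum. Neither error is averaged out, while the noise is. We make the following assumptions.

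- **(A1)** On $(0,\ell_0(0))$, $f_2$ is not a.e. equal to a multiple of any $e^{az}$, $a\in\mathbb R$.
- **(A2)** $\theta_0\in\Theta$ and $1/M\le f_1\le M$.
- **(A3)** $f_2$ has a limit at zero.

Condition (A2) holds for large $M$ whenever $f_1,f_2,\lambda$ are bounded away from zero and infinity. In that case (A1) says exactly that $F$ is not exceptional, so it is necessary.

**Proposition 1.** *Under (A1)–(A3), there is a constant $C$ such that $\|\theta-\theta_0\|\le C\|\Phi(\theta)\|$ for all $\theta\in\Theta$.*

**Theorem 2.** *Under (A1)–(A3), for all $n$,*

$$
E\big(\|\hat\ell-\ell_0\|+\|\hat m-m_0\|+\|\hat F-F\|\big)\le Cn^{-1/2},
$$

*where the last norm is taken over $[0,\hat\ell(0)\wedge\ell_0(0)]$. The same holds if the minimization is restricted to a subset of $\Theta$ containing $\theta_0$.*

*The bound is uniform in the exposure and the speed, in the following sense. Fix $z_0>0$ and a function $f$ on $(0,\infty)$ that is bounded away from zero and infinity, has a limit at zero, and is not exponential on $(0,z_0)$. Then one constant $C$ serves for all models satisfying (A2) with $f_2\propto f$ and $\ell_0(0)\ge z_0$.*

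The speed may therefore jump or oscillate on arbitrarily short time scales without affecting the bound.

For the limit distribution we restrict these oscillations. Let $\Theta_1$ consist of the pairs in $\Theta$ for which $\ell'$ has total variation at most $M$.

- **(A4)** The total variation of $\lambda$ is less than $M$, and the slopes of $\ell_0$ and $m_0$ lie in a compact subset of $(-M,-1/M)$.

Let $\mathbb V$ be the space of pairs of functions in $L^2[0,1]$ with integral zero. Let $L$ be the operator (A.2) of the Appendix at $\theta=\theta_0$, restricted to $\mathbb V$.

**Theorem 3.** *Assume (A1)–(A4), and let $\hat\theta$ minimize $\|\Phi_n\|$ over $\Theta_1$. Then $L^*L$ has a bounded inverse, and*

$$
\sqrt n(\hat\theta-\theta_0)=(L^*L)^{-1}L^*\sqrt n\,\Phi_n(\theta_0)+o_p(1)\quad\text{in }\mathbb V.
$$

*In particular, $\sqrt n(\hat\theta-\theta_0)$ converges in distribution to a centered Gaussian element of $\mathbb V$.*

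Apart from (A3), $f_1$ and $f_2$ need no continuity in this theorem. We do not claim that $\hat\theta$ is efficient, or that normality holds without a restriction such as (A4).

## 4. Forecasting

As in the chain ladder, we develop the later cohorts to the maturity of the oldest period $[0,c]$, where $0<c<1$. Write $\bar m=c^{-1}\int_0^cm$. For $c<d\le1$, the target is

$$
R(d)=\int_c^df_1(x)\{\bar m_0-m_0(x)\}\,dx .
$$

This is the mass, per observed claim, of open claims that started in $(c,d]$ and have workload at most $F^{-1}(\bar m_0)$. It does not depend on the future of the clock. Since $X$ has density $f_1m_0$,

$$
R(d)=Ew_{m_0}(X),\qquad w_m(x)=1\{c<x\le d\}\Big(\frac{\bar m}{m(x)}-1\Big).
$$

We estimate it by $\hat R(d)=n^{-1}\sum_iw_{\hat m}(X_i)$.

**Corollary 1.** *Let $d<1$. In the setting of Theorem 2, $\hat R(d)-R(d)=O_p(n^{-1/2})$. In the setting of Theorem 3, $\sqrt n\{\hat R(d)-R(d)\}$ has a centered normal limit with positive variance.*

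The youngest cohorts have the largest share of open claims, so the case $d=1$ is the important one. There $w_{m_0}(X)$ has infinite variance, and errors in $m$ near $1$ are magnified. To control them, define for a function $\Psi(s,t)$ with values in $\mathbb R^2$

$$
|\Psi|_*=\sup_{1/2\le t<1}(1-t)^{-1/8}\,|\Psi(1/4,t)|.
$$

Let $\tilde\theta=(\tilde\ell,\tilde m)$ minimize $\|\Phi_n(\theta)\|+|\Phi_n(\theta)|_*$ over $\Theta_1$. With $d=1$, put

$$
R=R(1),\qquad \tilde R=\frac1n\sum_iw_{\tilde m}(X_i),\qquad R^{\rm or}=\frac1n\sum_iw_{m_0}(X_i).
$$

The last quantity is the forecast of an oracle who knows the clock and the delay distribution.

**Theorem 4.** *Assume (A1), (A2) and $\theta_0\in\Theta_1$, and let $f_1$ and $f_2$ have bounded variation. Then $\tilde R-R^{\rm or}=O_p(n^{-1/2})$, and*

$$
\sqrt{\frac n{\log n}}\,(\tilde R-R)\ \xrightarrow{d}\ N(0,\sigma^2),\qquad
\sigma^2=\frac{\bar m_0^2\,f_1(1-)}{2f_2(0+)\,\lambda(1-)}, \tag{4.1}
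$$

$$
\frac{n(\tilde R-R)}{\{\sum_iw_{\tilde m}(X_i)^2\}^{1/2}}\ \xrightarrow{d}\ N(0,1). \tag{4.2}
$$

*The variance $\sigma^2$ is optimal even if $\theta_0$ is known. More precisely, there are exposures $f_{1,n,h}$, $h\in\mathbb R$, converging to $f_1$ uniformly and in variation, whose targets $R_{n,h}$ have the following property. For all estimators $R_n$ and every bounded nondecreasing loss $\mathcal L\ge0$,*

$$
\lim_{K\to\infty}\liminf_{n\to\infty}\sup_{|h|\le K}E_{n,h}\,\mathcal L\Big(\sqrt{\tfrac n{\log n}}\,|R_n-R_{n,h}|\Big)\ge E\,\mathcal L\big(|N(0,\sigma^2)|\big).
$$

The reason for the oracle property is that the recent speed of the clock is shared by all open claims. It can be learned from the old cohorts and applied to the young ones. Statement (4.2) gives a confidence interval that needs no further estimation. The neglected terms are smaller only by a factor $\sqrt{\log n}$, however, so the approximation may be slow.

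## 5. Extension to a multiplicative calendar effect

Calendar time may also change the volume of settlements without changing their speed, as inflation does for payments. Absorbing $\lambda$ into such an effect gives

$$
p(x,t)=f_1(x)\,f_2\big(\Lambda(t)-\Lambda(x)\big)\,f_3(t). \tag{5.1}
$$

Both margins are now free. In this section, $f_1$ and $f_3$ are positive and continuous, $\log f_2\in C^4(0,1]$, and $\Lambda$ is an increasing $C^4$ diffeomorphism of $[0,1]$. For real $\omega^2>-\pi^2$, put $S_\omega(z)=\sinh(\omega z)/\omega$, with $S_0(z)=z$.

**Theorem 5.** *Within this class, the density (5.1) determines $\Lambda$ if and only if neither of the following holds:*

*(i) $\log f_2$ is affine on $(0,z_1)$ for some $z_1>1/2$;*

*(ii) $f_2(z)\propto e^{az}S_\omega(z)^\nu$ for some real $a$, $\nu\ne0$ and $\omega^2>-\pi^2$.*

The gamma densities with shape other than one belong to (ii), with $\omega=0$. By Theorem 1 they identify the clock in (2.1), but they cannot separate it from a free calendar effect. Theorem 5 concerns the clock only. The usual ambiguity of an exponential trend, now in operational time, remains among $f_1,f_2,f_3$.

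## Appendix

The letter $C$ denotes constants that may change from line to line. Expectations and probabilities are outer ones where needed. We extend $f_2$ to $(0,\infty)$, keeping it bounded away from zero and infinity, and of bounded variation when that is assumed.

We often use the following fact, which follows by approximation with continuous functions of compact support.

**(F)** If $u_n\to u$ in $L^2(\mathbb R^j)$, and $\Psi_n$ are uniformly bi-Lipschitz homeomorphisms converging locally uniformly to $\Psi$, then $u_n\circ\Psi_n\to u\circ\Psi$ in $L^2$.

To apply it, we extend each $\ell$ to $\mathbb R$ with slope $-1$, and extend the functions $u_n$ by zero.

### A.1. Proof of Proposition 1

For a candidate $\theta$, let $\ell^{(r)}=(1-r)\ell_0+r\ell$ and

$$
k(x,t)=\int_0^1f_2\big(\ell^{(r)}(x)-\ell^{(r)}(t)\big)\,dr .
$$

For $v=(\xi,\mu)\in L^2\times L^2$, put $G=\mu-k(\cdot,1)\xi$ and

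$$
D(x,t)=f_1(x)\big[G(t^*)+k(x,t)\{\xi(x)-\xi(t)\}-H_\theta(t\mid x)\mu(x)\big], \tag{A.1}
$$

$$
L_\theta v(s,t)=\frac1t\int_0^{s\wedge t}\big(D(x,t),\,D(x,t^*)\big)\,dx. \tag{A.2}
$$

If $v=\theta-\theta_0$, then $G=m-F\circ\ell$. The first two terms in the bracket of (A.1) then add up to $m(t^*)-F(\ell_0(x)-\ell_0(t))$. Hence $D=f_1m_0(H_\theta-H_{\theta_0})$, and we have the exact identity

$$
\Phi(\theta)=-L_\theta(\theta-\theta_0). \tag{A.3}
$$

We prove the proposition with the uniformity stated in Theorem 2. The criterion is unchanged if $m$ is multiplied by a constant. So we may rescale $m$ and $m_0$ by a common bounded factor, and $f_1$ by its inverse, to have $f_2=f$. This only enlarges $M$, and $\theta-\theta_0$ stays in $\mathbb V$.

Consider candidates $\theta_n$ and true models $(\theta_{0n},f_{1n})$ in this class. Suppose that $\theta_n$ and $\theta_{0n}$ converge uniformly to the same limit $\theta_0$, and that $f_{1n}\to f_1$ weakly. Let $L_n$ be the corresponding operators (A.2). Let $L$ be the operator of the limit model at $\theta=\theta_0$.

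**Lemma 2.**

*(a) The $L_n$ are uniformly bounded, and $L_nv\to Lv$ for every $v$.*

*(b) If $v_n$ is bounded and $L_nv_n$ converges, then $v_n$ has a convergent subsequence.*

*(c) $L$ is injective on $\mathbb V$.*

*Proof of (a).* The operator is a sum of terms

$$
\frac1t\int_0^{s\wedge t}f_{1n}(x)\,b_n(x,t)\,u(\pi)\,dx,\qquad \pi\in\{x,t,t^*\},\quad u\in\{\xi,\mu,G\}, \tag{A.4}
$$

with uniformly bounded coefficients $b_n$. For fixed $t$, the map $x\mapsto t^*$ has slope in $[M^{-2},M^2]$ and equals $1$ at $x=t$. Hardy's inequality, at $0$ or at $1$, therefore bounds each term uniformly.

Put $\delta_n=2\|\ell_n-\ell_{0n}\|_\infty$ and

$$
\rho_n(z)=\sup_{|h|\le\delta_n,\ h\ge-z}\Big|\int_0^1f_2(z+rh)\,dr-f_2(z)\Big| .
$$

By Lebesgue's differentiation theorem, $\rho_n\to0$ boundedly and a.e. Moreover,

$$
|k_n(x,t)-f_2(z)|\le\rho_n(z)\quad\text{at }z=\ell_{0n}(x)-\ell_{0n}(t). \tag{A.5}
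$$

Together with (F), this shows that the $b_n$ converge in measure on the triangle, and that $k_n(\cdot,1)$ converges in measure on $[0,1]$. For continuous $u$, the term (A.4) thus converges boundedly and in measure. Density and uniform boundedness give (a).

*Proof of (b).* Put $\tilde\xi_n=\xi_n\circ\ell_n^{-1}$ and $\tilde G_n=G_n\circ\ell_n^{-1}$. Along a subsequence they have weak limits $\tilde\xi$ and $\tilde G$. The functions $\tilde\xi\circ\ell_n$ and $\tilde G\circ\ell_n$ converge strongly by (F). Subtract them from $\xi_n$ and $G_n$, and adjust $\mu_n=G_n+k_n(\cdot,1)\xi_n$ accordingly. By (a), $L_nv_n$ still converges. We may therefore assume that $\tilde\xi_n$ and $\tilde G_n$ tend weakly to zero. We show that $\xi_n$ and $G_n$ then tend to zero in norm.

*Step 1: away from zero.* Fix $\varepsilon>0$. Take a smooth function $g$ on $\mathbb R$, with the same upper and lower bounds as $f_2$, such that $\|g-f_2\|_{L^2(0,M)}\le\varepsilon$. Use the variables $y=\ell_n(t)$ and $z=\ell_n(t^*)=\ell_n(x)-y$, and set

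$$
Q_n=\tilde G_n(z)-g(z)\tilde\xi_n(y),\qquad I_n=\int_0^1\!\!\int_0^{\ell_n(x)}(1-x)D_nQ_n\,dy\,dx .
$$

We first show that $I_n\to0$. Write $L_nv_n=(U_n,V_n)$. In $I_n$, the function $\tilde G_n$ is integrated against

$$
\int_0^t(1-x)D_n(x,t^*)\,dx=t\int_0^1V_n(s,t)\,ds,\qquad\text{taken at }t=\ell_n^{-1}(z).
$$

By integration by parts, $\tilde\xi_n$ is integrated against

$$
t\int_0^1U_n(s,t)\,\partial_s\big[(1-s)\,g(\ell_n(s)-\ell_n(t))\big]\,ds,\qquad\text{taken at }t=\ell_n^{-1}(y).
$$

As functions of $t$, both expressions are obtained by applying convergent Hilbert–Schmidt kernels to the bounded functions $1$ and $\ell_n'$. They are therefore relatively compact in $L^2$. By (F) they remain so after the substitution. Since $\tilde G_n$ and $\tilde\xi_n$ are weakly null, $I_n\to0$.

Next, decompose

$$
D_n/f_{1n}=Q_n+\{g(z)-k_n\}\xi_n(t)+\{k_n\xi_n(x)-H_{\theta_n}\mu_n(x)\}.
$$

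The last part contributes $o(1)$ to $I_n$. Indeed, in the variables $(x,y)$ or $(x,z)$, each resulting integrand is a product of three factors: a kernel converging in $L^2$, a function of $x$ bounded in $L^2$, and a weakly null function of the other variable.

By (A.5), $\sup_t\int_0^t|g(z)-k_n|^2dx\le C\varepsilon^2+o(1)$. So the middle part contributes at most $C\varepsilon+o(1)$. We have $f_{1n}(x)(1-x)\ge C^{-1}(y+z)$, and $\ell_n$ is bi-Lipschitz. Hence

$$
\limsup_n\iint_{y,z>0,\ y+z<\ell_n(0)}(y+z)\{\tilde G_n(z)-g(z)\tilde\xi_n(y)\}^2\,dy\,dz\le C\varepsilon .
$$

The cross term tends to zero by weak convergence. The function $g$ is bounded below, and $C$ does not depend on $\varepsilon$. It follows that

$$
\int_0^1t\,\{\xi_n(t)^2+G_n(t)^2\}\,dt\to0 .
$$

Thus $\xi_n,G_n,\mu_n$ tend to zero in $L^2[\delta,1]$ for every $\delta>0$. Being bounded in $L^2$, they also tend to zero in $L^1[0,1]$.

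*Step 2: near zero.* Let $A_n(t)=\int_0^tf_{1n}$ and $J_nu(t)=A_n(t)^{-1}\int_0^tu\,dA_n$. Differentiating $A_n(J_nu)^2$ gives

$$
\int_0^\delta(u-J_nu)^2\,dA_n=\int_0^\delta u^2\,dA_n-A_n(\delta)\{J_nu(\delta)\}^2. \tag{A.6}
$$

This is a form of the isometry in Efron and Johnstone (1990).

Write $o_\delta(1)$ for quantities that do not depend on $n$ and vanish as $\delta\to0$. Since $U_n$ and $V_n$ converge, their norms on $[1/2,1]\times[0,\delta]$ are $o_\delta(1)$. On this set the integrals in (A.2) run over all of $[0,t]$.

Consider $U_n$ there, with $M^2\delta<1/2$. The term with $G_n(t^*)$ tends to zero by Hardy's inequality and Step 1, because $t^*\ge1/2$. The term with $\mu_n$ tends to zero because $H_{\theta_n}(t\mid x)\le Ct$. By (A3), $|k_n-f_2(0+)|\le o_\delta(1)$. Hence

$$
\limsup_n\|\xi_n-J_n\xi_n\|_{L^2[0,\delta]}=o_\delta(1).
$$

Also $J_n\xi_n(\delta)\to0$ for fixed $\delta$. By (A.6) and Step 1, $\limsup_n\|\xi_n\|=o_\delta(1)$. So $\xi_n\to0$.

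In $V_n$, all terms containing $\xi_n$ now tend to zero. Furthermore, $H_{\theta_n}(t^*\mid x)=m_n(t)/m_n(x)=1+O(\delta)$. Therefore $\limsup_n\|G_n-J_nG_n\|_{L^2[0,\delta]}=o_\delta(1)$, and the same argument gives $G_n\to0$.

*Proof of (c).* If $Lv=0$, differentiation in $s$ gives $D=0$ a.e. Let $\zeta$ and $\gamma$ be the functions $-\xi$ and $\mu/m_0$, expressed in the variable $u=\Lambda(x)$. Dividing (A.1) by $f_1f_2$, we find a function $\beta$ such that

$$
\zeta(u+z)-\zeta(u)=\gamma(u)\kappa(z)+\beta(z)\quad\text{a.e.}
$$

The differences $\zeta(\cdot+h)-\zeta$ and $\gamma(\cdot+h)-\gamma$ satisfy (2.3) on $(0,\ell_0(0)-h)$. For small $h$, $F$ is not exceptional on this interval, because an exceptional function is determined by its values on any initial interval. By Lemma 1, the first difference is constant, and so the second is zero. This holds for all small $h$. Hence $\zeta$ is affine and $\gamma$ is constant.

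Now $\int\mu=0$ gives $\mu=0$. Writing $\xi=a_0+a_1\ell_0$, we get $D(x,t)=-a_0f_1(x)f_2(\ell_0(t^*))$. So $a_0=0$, and $\int\xi=0$ gives $a_1=0$. ∎

Suppose that the proposition fails. Then there are models and candidates for which $\|\Phi(\theta_n)\|/\|\theta_n-\theta_{0n}\|\to0$, with $\Phi$ computed in the $n$th model. Pass to a subsequence along which $\theta_n\to\theta$ and $\theta_{0n}\to\theta_0$ uniformly, and $f_{1n}\to f_1$ weakly.

The functions $\Phi(\theta_n)$ converge pointwise to $\Phi(\theta)$ of the limit model, which must therefore vanish. Thus $H_\theta=H_{\theta_0}$. Giving the candidate the exposure $f_1m_0/m$, we obtain two models with the same density. Theorem 1 and the choice of units yield $\theta=\theta_0$.

By (A.3), the unit vectors $v_n=(\theta_n-\theta_{0n})/\|\theta_n-\theta_{0n}\|$ satisfy $L_nv_n\to0$. By Lemma 2(a) and (b), a subsequence converges to a unit vector of $\mathbb V$ in the kernel of $L$. This contradicts Lemma 2(c). ∎

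### A.2. Proof of Theorem 2

Put $\nu_n(\theta)=\sqrt n\{\Phi_n(\theta)-\Phi(\theta)\}$, and let $\mathbb G_n$ be the empirical process. We use the following standard results.

- A class $\mathcal F$ with finite $L^2(P)$ bracketing integral is Donsker. If it has an envelope of $L^2(P)$ norm at most $\delta$, then $E\sup_{\mathcal F}|\mathbb G_n|\le C\int_0^\delta\{1+\log N_{[\,]}(\varepsilon)\}^{1/2}d\varepsilon$. See van der Vaart (1998), Theorem 19.5 and Corollary 19.35.
- On a bounded interval, a ball of the Sobolev space $W^{1,2}$ has sup-norm entropy $O(1/\varepsilon)$ [Birman and Solomyak (1967)].
- A ball of functions of bounded variation has $L^2(P)$ bracketing entropy $O(1/\varepsilon)$. Bounded convex functions on an interval with a common Lipschitz constant have sup-norm entropy $O(\varepsilon^{-1/2})$. See van der Vaart and Wellner (1996), Section 2.7.

**Lemma 3.** *Under (A2), $E\sup_\Theta\|\nu_n\|\le C$, where $C$ depends only on $M$. For every $\delta_n\to0$,*

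$$
\sup_{\|\theta-\theta_0\|_\infty\le\delta_n}\|\nu_n(\theta)-\nu_n(\theta_0)\|=o_p(1).
$$

*Moreover, $\nu_n(\theta_0)$ has a centered Gaussian limit.*

*Proof.* Split the range of $t$ into blocks $[\tau/2,\tau]$ with $\tau=2^{-j}$, $j\ge0$. For $\varphi$ in the unit ball of $L^2[\tau/2,\tau]$, put $h(u)=\int_u^1\varphi(t)t^{-1}dt$. Then $h(u)=\tau^{-1/2}h_0(u/\tau)$, where $h_0$ vanishes on $[1,\infty)$ and $\|h_0'\|\le2$.

Let $T^*=t^*(X,T)$, and note that $T\le t^*$ if and only if $T^*\ge t$. Integrating the two summands of (3.1) against $\varphi$ gives, up to sign,

$$
1\{X\le s\}\big[h(T)-E_\theta\{h(T)\mid X\}\big],\qquad 1\{X\le s\}\big[h(T^*)-E_\theta\{h(T^*)\mid X\}\big]. \tag{A.7}
$$

By duality, the norm of $\nu_n(\theta)$ on the block is at most twice the supremum of $|\mathbb G_n|$ over these functions.

On $[0,t]$, the functions $x\mapsto H_\theta(t\mid x)$ and $x\mapsto1-m(t)/m(x)$ have derivatives bounded by $C/(1-x)$, and they vanish at $x=t$. The conditional expectation terms in (A.7) therefore have supremum and variation at most

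$$
C\int|\varphi(t)|\,t^{-1}\log\frac1{1-t}\,dt\le C\tau^{1/2}.
$$

Their contribution to the expected supremum is $O(\tau^{1/2})$.

Next consider $1\{X\le s\}h_0(T^*/\tau)$. It vanishes outside $E_\tau=\{X\le\tau,\ 1-T\le M^2\tau\}$, and $P(E_\tau)\le C\tau^2$. On $E_\tau$, the variable $T^*\wedge2\tau$ depends on $\ell$ only through $\ell-\ell(0)$ on $[0,2\tau]$ and $\ell$ on $[1-M^2\tau,1]$, both intervals intersected with $[0,1]$. These restrictions have a uniform $\varepsilon\tau$-net of size $\exp(C/\varepsilon)$. Replacing $\ell$ by the nearest element $\ell_j$ changes $T^*\wedge2\tau$ by at most $C\varepsilon\tau$.

Take also a uniform $\varepsilon$-net $\{h_i\}$ among the functions $h_0$, of size $\exp(C/\varepsilon)$. For small $\varepsilon$, on $E_\tau$,

$$
|h_0(T^*/\tau)-h_i(T_j^*/\tau)|\le\varepsilon+\int_{|u-T_j^*/\tau|\le C\varepsilon}|h_i'(u)|\,du .
$$

Restricted to $E_\tau$, the law of $T_j^*/\tau$ has density at most $C\tau^2$. By Young's inequality, the right side times $1_{E_\tau}$ has $L^2(P)$ norm at most $C\varepsilon\tau$. A grid of spacing $\varepsilon^2\tau$ handles $s$.

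The class is thus covered by $\exp(C/\varepsilon)$ brackets of size $C\varepsilon\tau$, and its expected supremum is $O(\tau)$. Restoring the factor $\tau^{-1/2}$ gives $O(\tau^{1/2})$. The term $1\{X\le s\}h(T)$ is treated in the same way on $\{T\le\tau\}$, with no net for $\ell$.

Summing over the blocks proves the first assertion. On each block the class (A.7) is Donsker, and it is $L^2(P)$-continuous in $\theta$, uniformly in $s$ and $\varphi$. The bounds $C\tau^{1/2}$ are summable, so the second assertion follows.

Finally, under $\theta_0$, both $P(T\le t)$ and $P(T^*\le t)$ are $O(t^2)$. The summands of $\Phi_n(\theta_0)$ are therefore centered and have square integrable norm. The central limit theorem in Hilbert space applies. ∎

Since $\Phi(\theta_0)=0$, the definition of $\hat\theta$ gives

$$
\|\Phi(\hat\theta)\|\le2n^{-1/2}\sup_\Theta\|\nu_n\|+n^{-1}.
$$

Proposition 1 and Lemma 3 now give the bounds for $\hat\ell$ and $\hat m$. The bound for $\hat F$ follows from

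$$
(\hat F-F)\circ\hat\ell=\hat m-m_0-k(\cdot,1)(\hat\ell-\ell_0).\qquad∎
$$

### A.3. Proofs of Theorem 3 and Corollary 1

The true model is now fixed. Lemma 2, applied to a constant sequence, shows that $L$ is bounded below on $\mathbb V$. Thus $L^+=(L^*L)^{-1}L^*$ is bounded.

We first show that, for $\theta_n\in\Theta_1$ tending uniformly to $\theta_0$,

$$
v_n\to v\ \text{weakly}\quad\Longrightarrow\quad L_nv_n\to Lv\ \text{weakly}. \tag{A.8}
$$

By Lemma 2(a) we may take $v=0$. Then $G_n$ is weakly null too. Test (A.4) against a bounded function that vanishes near $t=0$. The result is the integral over the triangle of $u_n(\pi)$ times a kernel that converges in $L^2$. For $\pi=x$ or $\pi=t$, this tends to zero.

For $\pi=t^*$, exchange $t$ and $t^*$. The Jacobian $\ell_n'(t)/\ell_n'(t^*)$ is bounded. The bound on the variation gives $\ell_n'\to\ell_0'$ in $L^2$, so by (F) the Jacobian converges in measure. This reduces the case $\pi=t^*$ to the case $\pi=t$, and proves (A.8).

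Put $v_n=\sqrt n(\hat\theta-\theta_0)$ and $\nu_n=\nu_n(\theta_0)$. By Theorem 2 and the Lipschitz bounds, $\|\hat\theta-\theta_0\|_\infty=O_p(n^{-1/3})$. We can choose events of limiting probability arbitrarily close to one on which:

- $v_n$ stays in a fixed ball;
- $\nu_n$ stays in a fixed compact set;
- the supremum in Lemma 3, with $\delta_n=n^{-1/4}$, is below a deterministic null sequence.

Take any sequence of outcomes from these events, and a subsequence along which $\nu_n\to\nu$ and $v_n\to v$ weakly. It suffices to show that $v_n\to L^+\nu$ in norm.

Smooth pairs $w\in\mathbb V$ with $w(1)=0$ are dense in $\mathbb V$. By (A4), $\theta_0+n^{-1/2}w\in\Theta_1$ for large $n$. Comparing $\hat\theta$ with this candidate, and using (A.3) and Lemma 2(a), we get

$$
\limsup_n\|\nu_n-L_nv_n\|\le\inf_{w\in\mathbb V}\|\nu-Lw\| .
$$

By (A.8), $\nu_n-L_nv_n$ converges weakly to $\nu-Lv$. Weak lower semicontinuity of the norm shows that $v$ attains the infimum, so $v=L^+\nu$. It also shows that the norms converge. Hence $L_nv_n\to Lv$ in norm, and Lemma 2(b) gives $v_n\to v$ in norm. This proves Theorem 3.

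For the corollary, let $d<1$. The functions $w_m$ have uniformly bounded variation, so they form a Donsker class. With $\mu=m-m_0$,

$$
Ew_m(X)-Ew_{m_0}(X)=\int_c^df_1\Big(\bar\mu-\frac{\bar m_0\,\mu}{m_0}\Big)+O(\|\mu\|^2).
$$

The rate follows from Theorem 2. By Theorem 3 and stochastic equicontinuity, $\hat R(d)$ is asymptotically linear. Its influence function is $w_{m_0}(X)-R(d)$ plus a term with conditional mean zero given $X$. The variance is therefore at least $\operatorname{var}w_{m_0}(X)>0$. ∎

### A.4. Proof of Theorem 4

*The stochastic bound.* Take $s=1/4$ and $1-t\in[\tau/2,\tau]$, where $\tau=2^{-j}\le1/2$. The summands of (3.1) have the envelope

$$
C\big(1\{T>1-\tau\}+1\{T-X\le M^2\tau\}+\tau\big),
$$

whose $L^2(P)$ norm is $O(\tau^{1/2})$.

The functions $\ell$ in $\Theta_1$ are differences of convex functions with uniformly bounded Lipschitz constants. They have a uniform $\varepsilon^2$-net of size $\exp(C/\varepsilon)$. Together with a grid for $t$, this gives brackets of size $C\varepsilon$ for the indicators. The remaining terms are uniformly Lipschitz functions of $X\in[0,1/4]$. So the bracketing entropy is $O(1/\varepsilon)$, and the expected supremum on the block is $O(\tau^{1/4})$.

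Summing $\tau^{1/4-1/8}$ over the blocks gives $\sup_{\Theta_1}|\nu_n|_*=O_p(1)$. Bounded variation implies (A3). As in Section A.2, we conclude that

$$
\eta_n:=\|\tilde\theta-\theta_0\|+|\Phi(\tilde\theta)|_*=O_p(n^{-1/2}).
$$

*A pointwise bound.* Take $\theta=\tilde\theta$ and $v=\theta-\theta_0$ in (A.1), and let $u=1-t\le1/2$. A bounded function $b$ of bounded variation satisfies $\|b(\cdot+h)-b\|\le C|h|^{1/2}$. Apply this to $1_{[0,1/4]}f_1/|\ell'|$, written in the variable $\ell(x)$. In that variable, $x\mapsto t^*$ is a translation by $-\ell(t)$. For every $g\in L^2$ we obtain

$$
\Big|\int_0^{1/4}f_1(x)\{g(t^*)-g(x)\}\,dx\Big|\le Cu^{1/2}\|g\|. \tag{A.9}
$$

Applied to $f_2$, in the variable $\ell^{(r)}(x)$, the same inequality gives $\|k(\cdot,t)-k(\cdot,1)\|_{L^2[0,1/4]}\le Cu^{1/2}$.

The bracket in (A.1) can be written as

$$
-k(x,t)\xi(t)+\{G(t^*)-G(x)\}+\{k(x,t)-k(x,1)\}\xi(x)+\{1-H_\theta(t\mid x)\}\mu(x).
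$$

For $x\le1/4$ we have $1-H_\theta(t\mid x)\le Cu$, and $k$ is bounded below. Integration against $f_1$ over $[0,1/4]$ yields $|\xi(t)|\le C\eta_nu^{1/8}$.

At $t^*$, the bracket is

$$
G(t)+k(x,t^*)\{\xi(x)-\xi(t^*)\}-\frac{m(t)}{m(x)}\mu(x).
$$

Here $k(x,t^*)$ is an average of values of $f_2$ on $[u/C,Cu]$. Let $\operatorname{osc}(u)$ be the oscillation of $f_2$ on this interval. Replace $k(x,t^*)$ by $f_2(\ell(t))$ and use (A.9). This gives $|G(t)|\le C\eta_n\chi(u)$, where $\chi(u)=u^{1/8}+\operatorname{osc}(u)$. Since $\mu=G+k(\cdot,1)\xi$,

$$
|\tilde m(1-u)-m_0(1-u)|\le C\eta_n\chi(u),\qquad 0<u\le1/2. \tag{A.10}
$$

Because $f_2$ has bounded variation, $\chi(0+)=0$, and Fubini's theorem gives $\int_0^{1/2}\chi(u)u^{-1}du<\infty$.

*Comparison with the oracle.* Put $u_i=1-X_i$, whose density is $O(u)$. Both $\tilde m(X_i)$ and $m_0(X_i)$ are at least $u_i/M$. Hence

$$
|\tilde R-R^{\rm or}|\le\frac Cn\sum_i\Big(\frac{|\bar\mu|}{u_i}+\frac{|\mu(X_i)|}{u_i^2}\Big).
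$$

The variables $1/u_i$ and $\chi(u_i)u_i^{-2}1\{u_i\le1/2\}$ are integrable. By (A.10), the first sum and the part of the second with $u_i\le1/2$ are $O_p(\eta_n)$. The rest is at most $Cn^{-1}\sum_i|\mu(X_i)|$. This is at most $C\|\mu\|+O_p(n^{-1/2})$, because $|\mu|$ is $2M$-Lipschitz. Thus $\tilde R-R^{\rm or}=O_p(n^{-1/2})$.

*The limit law.* Let $W=w_{m_0}(X)$. Since $m_0(1-u)\sim f_2(0+)\lambda(1-)u$, as $y\to\infty$ we have

$$
P(W>y)=O(y^{-2}),\qquad E\big(W^21\{W\le y\}\big)\sim2\sigma^2\log y .
$$

Put $y_n=n^{1/2}(\log n)^{1/4}$ and $W^{(n)}=W1\{W\le y_n\}$. With probability tending to one, no observation is changed by this truncation. The mean changes by $O(1/y_n)$. Also $\operatorname{var}W^{(n)}\sim\sigma^2\log n$ and $y_n=o(\sqrt{n\log n})$. Lindeberg's theorem gives (4.1).

Since $E(W^{(n)})^4=O(y_n^2)$, Chebyshev's inequality gives $\sum_iW_i^2/(n\log n)\to\sigma^2$ in probability. Furthermore, $1/\min_iu_i=O_p(\sqrt n)$. By (A.10), $\chi(0+)=0$ and uniform consistency,

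$$
\max_i|\tilde m(X_i)/m_0(X_i)-1|=o_p(1).
$$

So $\sum_iw_{\tilde m}(X_i)^2/\sum_iW_i^2\to1$ in probability, and (4.2) follows.

*The lower bound.* Regard $W^{(n)}$ as a function of $x$. Keep $\theta_0$ fixed and set

$$
f_{1,n,h}=f_1\big\{1+h(n\log n)^{-1/2}\,(W^{(n)}-EW^{(n)})\big\}.
$$

For large $n$ this defines a density (2.1). The perturbation is $O((\log n)^{-1/4})$, both uniformly and in variation. The log-likelihood ratio is $h\Delta_n-h^2\sigma^2/2+o_p(1)$, where

$$
\Delta_n=(n\log n)^{-1/2}\sum_i\big(W_i^{(n)}-EW^{(n)}\big)\ \xrightarrow{d}\ N(0,\sigma^2).
$$

The target satisfies

$$
\sqrt{n/\log n}\,(R_{n,h}-R)=h\operatorname{cov}(W,W^{(n)})/\log n\ \to\ h\sigma^2 .
$$

The limit problem is thus to estimate the mean of one observation from $N(h\sigma^2,\sigma^2)$. The Hájek–Le Cam local asymptotic minimax theorem [van der Vaart and Wellner (1996), Theorem 3.11.5] gives the stated bound. ∎

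### A.5. Proof of Theorem 5

Let $g=\log f_2$. For a second representation, put $\psi=\tilde\Lambda\circ\Lambda^{-1}$ and $\zeta=1/\psi'\in C^3$. The difference $g(v-u)-\tilde g(\psi(v)-\psi(u))$ is a function of $u$ plus a function of $v$. Applying $\zeta(u)\partial_u+\zeta(v)\partial_v$, and then $\partial_u\partial_v$, gives

$$
g'''(v-u)\{\zeta(v)-\zeta(u)\}+g''(v-u)\{\zeta'(v)+\zeta'(u)\}=0 .
$$

Put $\Delta(s,h)=\zeta(s+h)-\zeta(s-h)$. The last equation implies that

$$
g''(2h)\,\Delta(s,h)^2=\Gamma(s),\qquad 0<h<s\wedge(1-s), \tag{A.11}
$$

for a function $\Gamma$ that does not depend on $h$.

Suppose first that $\Gamma\equiv0$. If $g''\ne0$ on an interval $(z',z'')$, then $\zeta(u+z)=\zeta(u)$ for all $z$ in that interval and $0<u<1-z$. Hence $\zeta'=0$ on $(0,1-z')\cup(z',1)$. If (i) fails, such intervals exist with $z'$ below any number greater than $1/2$. Then $\zeta$ is constant and $\psi$ is the identity.

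Suppose next that $\Gamma\not\equiv0$. On an interval where $\Gamma\neq0$, there is a point $s_0$ with $\zeta'(s_0)\ne0$. By (A.11), the ratio $\Delta(s,h)^2/\Delta(s_0,h)^2$ is constant in small $h$. We also have

$$
\Delta(s,h)^2=4h^2\zeta'(s)^2+\tfrac43h^4\zeta'(s)\zeta'''(s)+o(h^4).
$$

So $\zeta'''/\zeta'$ takes a single value, say $4\omega^2$, on $\{\zeta'\ne0\}$. The equation $\zeta'''=4\omega^2\zeta'$ extends to the closure of this set, and it is trivial outside the closure.

It follows that $\Delta(s,h)=\zeta'(s)S_\omega(2h)$, and that the zeros of $\zeta'$ are isolated. Taking $s$ near $1/2$ in (A.11) shows that $g''S_\omega^2$ is a constant $-\nu$ on $(0,1]$. This constant is nonzero because $\Gamma\not\equiv0$. Hence $S_\omega$ has no zero in $(0,1]$, that is, $\omega^2>-\pi^2$. Since $(\log S_\omega)''=-S_\omega^{-2}$, we obtain (ii).

It remains to exhibit a second clock in each exceptional case. Under (i), take a smooth increasing diffeomorphism $\psi\neq\mathrm{id}$ that is the identity outside $(1-z_1,z_1)$. It fixes every pair with $v-u>z_1$, and maps the other pairs among themselves. If $a$ is the slope of $g$ on $(0,z_1)$, then for all pairs

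$$
g(\psi(v)-\psi(u))-g(v-u)=a\{\psi(v)-v\}-a\{\psi(u)-u\}.
$$

Under (ii), put $B(u)=\tanh\{\omega(u-1/2)\}/\omega$, read as $u-1/2$ when $\omega=0$. Then

$$
S_\omega(v-u)=\frac{B(v)-B(u)}{\sqrt{B'(u)B'(v)}} .
$$

Let $\mathcal M\neq\mathrm{id}$ be an increasing Möbius map of $B([0,1])$ onto itself, and set $\psi=B^{-1}\circ\mathcal M\circ B$. From $\mathcal M(y')-\mathcal M(y)=(y'-y)\{\mathcal M'(y)\mathcal M'(y')\}^{1/2}$ we get

$$
S_\omega\big(\psi(v)-\psi(u)\big)=S_\omega(v-u)\sqrt{\psi'(u)\psi'(v)} .
$$

In both cases, replacing $\Lambda$ by $\psi\circ\Lambda$ changes (5.1) only by factors that can be absorbed into $f_1$ and $f_3$. ∎

## References

Birman, M. Š. and Solomyak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Math. USSR-Sb.* **2** 295–317.

Bischofberger, S. M. (2020). In-sample hazard forecasting based on survival models with operational time. *Risks* **8** 3.

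Crevecoeur, J., Antonio, K. and Verbelen, R. (2019). Modeling the number of hidden events subject to observation delay. *European J. Oper. Res.* **277** 930–944.

Domínguez, M. A. and Lobato, I. N. (2004). Consistent estimation of models defined by conditional moment restrictions. *Econometrica* **72** 1601–1615.

Efron, B. and Johnstone, I. M. (1990). Fisher's information in terms of the hazard rate. *Ann. Statist.* **18** 38–62.

Gámiz, M. L. and Lindqvist, B. H. (2016). Nonparametric estimation in trend-renewal processes. *Reliab. Eng. Syst. Saf.* **145** 38–46.

Gupta, R. D. and Kundu, D. (1999). Generalized exponential distributions. *Aust. N. Z. J. Stat.* **41** 173–188.

Kuang, D., Nielsen, B. and Nielsen, J. P. (2008). Identification of the age-period-cohort model and the extended chain-ladder model. *Biometrika* **95** 979–986.

Lee, Y. K., Mammen, E., Nielsen, J. P. and Park, B. U. (2015). Asymptotics for in-sample density forecasting. *Ann. Statist.* **43** 620–651.

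Lee, Y. K., Mammen, E., Nielsen, J. P. and Park, B. U. (2017). Operational time and in-sample density forecasting. *Ann. Statist.* **45** 1312–1341.

Lindqvist, B. H., Elvebakk, G. and Heggland, K. (2003). The trend-renewal process for statistical analysis of repairable systems. *Technometrics* **45** 31–44.

Lundberg, A. (1977). On the functional equation $f(\lambda(x)+g(y))=\mu(x)+h(x+y)$. *Aequationes Math.* **16** 21–30.

Mammen, E., Linton, O. and Nielsen, J. (1999). The existence and asymptotic properties of a backfitting projection algorithm under weak conditions. *Ann. Statist.* **27** 1443–1490.

Mammen, E., Martínez Miranda, M. D. and Nielsen, J. P. (2015). In-sample forecasting applied to reserving and mesothelioma mortality. *Insurance Math. Econom.* **61** 76–86.

Mammen, E., Martínez-Miranda, M. D., Nielsen, J. P. and Vogt, M. (2021). Calendar effect and in-sample forecasting. *Insurance Math. Econom.* **96** 31–52.

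Millar, P. W. (1984). A general approach to the optimality of minimum distance estimators. *Trans. Amer. Math. Soc.* **286** 377–418.

Nelson, W. (1980). Accelerated life testing: step-stress models and data analyses. *IEEE Trans. Reliab.* **29** 103–108.

Reid, D. H. (1978). Claim reserves in general insurance. *J. Inst. Actuar.* **105** 211–296.

Stute, W. (1997). Nonparametric model checks for regression. *Ann. Statist.* **25** 613–641.

Taylor, G. C. (1981). Speed of finalization of claims and claims runoff analysis. *ASTIN Bull.* **12** 81–100.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge Univ. Press, Cambridge.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

Yin, A. O., Amoaba, K., Salifu, Z., Ihlamur, Y., Alican, F. and Griffin, B. (2026). Drift or immaturity? Correcting for maturity matters; learning a young cohort's own speed rarely helps. arXiv:2611.34991.
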